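# Bandits with Privately Delayed Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with delayed anonymous feedback, the learner sees only how much reward arrives in each round. This is usually treated as an obstacle. We ask how much privacy it gives the users, and which delay distribution provides a given level of privacy for the least regret. With a unit-rate Poisson background of arrivals, the leakage of a delay distribution $p$ is $\|p\|_2$ up to constants. For $K$ arms and horizon $T\ge K\gamma^{-3/2}$, we show that the best worst-case regret over all algorithms and all distributions with leakage at most $\gamma$ is
$$\sqrt{KT}+\frac K\gamma\sqrt{\log(1/\gamma)},$$
up to a factor $O(\log^{3/2}K)$. The dependence on $T$ and $\gamma$ is therefore sharp, including the logarithm. It is attained by a rescaled negative binomial delay of shape $1/2$. Under $(\epsilon,1/T)$-differential privacy, this delay matches the regret of a trusted curator up to the same factor, without batching or secure computation. In contrast, every log-concave delay forces regret $\Omega(K\gamma^{-4/3})$.

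## 1 Introduction

An advertising system learns from purchases, but users may not want it to know who bought what. A simple protection is for each user's device to hold back the report of a purchase for a random time, and then send it without an identifier. The system then faces the problem introduced by Pike-Burke, Agrawal, Szepesvári and Grünewälder [1], in which rewards arrive late and cannot be traced to the plays that caused them. In [1] the delay is imposed by nature. Here it is a design choice, which raises two questions. How anonymous is anonymous feedback? And which delay should one choose?

Some noise is necessary, since if nobody else buys anything then any arrival exposes the one remaining user. We therefore add a Poisson number of background arrivals, of mean one, to every round. These may be organic purchases or dummy reports. The ability of an observer to detect one user's reward is then of order $\|p\|_2$, where $p$ is the delay distribution.

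Leakage $\|p\|_2\le\gamma$ forces the mean delay to be $\Omega(\gamma^{-2})$, because $P(\tau<m)\le\gamma\sqrt m$. The regret bounds of [1, 2] contain a term of order at least $KE[\tau]$, so they price privacy at $K/\gamma^2$. A trusted curator, who sees every reward at once and only has to keep the chosen arms private, pays roughly $K/\gamma$. We show that the right delay closes this gap, and that uniform, geometric, Poisson and discrete Gaussian delays cannot. Table 1 summarizes the results.

| Setting | Regret in addition to $\sqrt{KT}$ |
|---|---|
| Trusted curator, any algorithm | $\Omega(K\log(T)/\epsilon)$ |
| Anonymous feedback, our delay and algorithm | $O(K\log(T)/\epsilon)$ |
| Anonymous feedback, any log-concave delay, any algorithm | $\Omega(K/\epsilon^{4/3})$ |
| Guarantees of [1, 2], any private delay | no better than $K/\epsilon^2$ |

*Table 1: The cost of $(\epsilon,1/T)$-privacy for $T\ge(K/\epsilon)^{3/2}$. Our upper bound carries an overall factor $\log^{3/2}K$.*

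The idea behind the upper bound is that rewards keep arriving long after an arm has been abandoned. If $p(k)$ decays like $k^{-1/2}$, each doubling of the elapsed time brings the same amount of new evidence about that arm, at no cost in regret. The learner can therefore drop arms at low confidence and let the late arrivals correct its mistakes.

### 1.1 Related work

Anonymous feedback has been studied in the stochastic [1, 2, 3] and adversarial [4] settings, with the delay taken as given.

For a trusted curator, pure differential privacy adds $\Theta(K\log(T)/\epsilon)$ to the regret [5, 6]. Tenenbaum et al. [7] obtain an additive $O(K\sqrt{\log(1/\delta)}\log(T)/\epsilon)$ using a trusted shuffler and batches of growing size. Their algorithm with a fixed batch size pays $O(K\log(1/\delta)/\epsilon^2)$. Chowdhury and Zhou [8] match the curator, even for pure privacy, using secure aggregation or shuffling over growing batches. We reach the curator's rate for approximate privacy with one fixed rule for all users, although the learner sees the arrival time of every message.

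Exponential delays with Poisson cover traffic are used in mix networks [9]. Oya et al. [10] design delays as filters against a least-squares attack, and $\sum_kp(k)^2$ appears in their analysis. Ghazi et al. [11] use random release times for a single private summation. These works do not consider regret. Our Lemma 1 is a simple relative of the Poisson mechanism [12] and of amplification by random allocation [13].

Several of our tools come from elsewhere. The coefficients $\binom{2k}k4^{-k}$ underlie the square-root mechanism for continual counting [14]. Splitting time into residue classes goes back to [15], and our phases follow Improved UCB [16]. The lower bound hides a spike in a random background, as in sparse recovery [17]. It also uses Pfister's two-sided shift [18] and the alternating paths of Heilmann and Lieb [19].

## 2 Problem definition

There are $K\ge2$ arms with means $\mu_j$ and gaps $\Delta_j=\mu^*-\mu_j$, where $\mu^*=\max_j\mu_j$. In round $t$ the learner plays $j_t$, which generates a reward $R_t\sim\mathrm{Bernoulli}(\mu_{j_t})$. Rewards in $[0,1]$ can be rounded randomly to this form. The learner observes
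$$X_t=N_t+\sum_{s\le t}R_s\mathbf 1\{s+\tau_s=t\}.$$
The delays $\tau_s\sim p$ take values in $\{0,1,\dots\}$, and the background counts $N_t$ are Poisson with mean one. These variables are all drawn independently. Setting $N_t=0$ gives the model of [1].

The regret is $\mathrm{Reg}_T=\sum_{t\le T}\Delta_{j_t}$. We write $\mathrm{Reg}^*_T(p)$ for the minimax expected regret of a learner who knows $p$, $K$ and $T$. Throughout, $c$ and $C$ denote positive universal constants, and $p_{\max}=\max_kp(k)$.

We define privacy against adaptive observers, as in [20]. An *observer* chooses every reward $R_t\in\{0,1\}$ using $X_1,\dots,X_{t-1}$ and its own randomness. In one round, selected in the same way, the reward is instead a secret bit $b$. Let $P_b$ be the law of everything the observer sees, including the whole infinite stream. The feedback is *$(\epsilon,\delta)$-private* if
$$P_b(E)\le e^\epsilon P_{1-b}(E)+\delta$$
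for all observers, all events $E$ and both values of $b$. In particular, this protects a user from the learner.

**Lemma 1** *Every observer satisfies $\chi^2(P_1\|P_0)\le\|p\|_2^2$, and hence $\mathrm{TV}(P_0,P_1)\le\|p\|_2/2$. Some observer has $\mathrm{TV}(P_0,P_1)\ge\|p\|_2/4$. The feedback is $(\epsilon,\delta)$-private whenever $\delta\le1/e$ and*
$$4\|p\|_2\sqrt{\log(1/\delta)}+4p_{\max}\log(1/\delta)\le\epsilon\le1 .$$

**Proof:** See Appendix A. The likelihood ratio is a $p$-weighted average of Poisson variables. □

Accordingly, we call $\|p\|_2$ the *leakage* of $p$.

## 3 Elimination with appeals

For $d\ge2$, define the negative binomial distribution
$$q(k)=\frac1{\sqrt d}\binom{2k}k4^{-k}\Big(1-\frac1d\Big)^k,\qquad \sum_kq(k)z^k=(d-(d-1)z)^{-1/2}.$$
The *square-root delay* is the law of $(K+1)\tau$ with $\tau\sim q$.

Split the rounds into *lanes* $0,\dots,K$, where step $s\ge1$ of lane $i$ is round $(K+1)(s-1)+i+1$. Each reward stays in its lane and is delayed by a $q$-distributed number of steps. Write $j_{i,s}$ and $X_{i,s}$ for the plays and observations of lane $i$. We run each lane for $n=\lceil T/(K+1)\rceil$ steps.

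Define $r_k$ by $\sum_kr_kz^k=(d-(d-1)z)^{1/2}$. For finitely supported weights $w$ on $\mathbb Z$, set
$$S_i(w)=\sum_{s\ge1}w_s\sum_{t=1}^sr_{s-t}(X_{i,t}-1),\qquad \mathrm{err}_i(w)=S_i(w)-\sum_{s\ge1}w_s\mu_{j_{i,s}} .$$
The inner sum undoes the delay. The statistic is available as soon as the support of $w$ has passed.

The algorithm has one parameter, an even integer $B$. Let $t_k=2^kB$. *Phase* $k\ge0$ consists of the steps $t_k\le s<t_{k+1}$. In a *trial* of arm $j$ in phase $f$ at *level* $a\le f$, lane $j$ plays arm $j$ for the first $t_a$ steps of that phase. Outside trials, every lane plays the *leader* $\ell_k$ of the current phase. In particular, lane $0$ always plays the leader.

Let $\mathrm{tri}_{x,h}(s)=(1-|s-x|/h)_+$ be the triangle with centre $x$ and half-width $h$. For $a\le f\le k$, define
$$w_{a,f,k}=\frac1{k-a+1}\sum_{b=a}^k\mathrm{tri}_{t_f,\,t_b},\qquad \bar w_{a,f}=\mathrm{tri}_{t_f+t_a/2,\;t_a/2}.$$

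**Algorithm 1.** Set $\ell_0=1$ and play it in all lanes before phase $0$. Give every arm a trial at level $0$ in phase $0$. At the end of phase $k$, do the following, where $f$ and $a$ denote the phase and level of arm $j$'s latest trial.

1. *Appeal.* For each $j$, let $D_j=S_j(w_{a,f,k})-S_0(w_{a,f,k})$. If $D_j\ge-2B$, the appeal succeeds and $j$ gets a trial in phase $k+1$ at level $\min\{a+2,k+1\}$.
2. *Lower confidence bounds.* For each $j$, let $\lambda_j=2S_j(\bar w_{a,f})/t_a-(k-a+1)2^{-a}$.
3. *New leader.* Draw $\ell_{k+1}$ uniformly from $\mathcal S_k=\{j:\lambda_j\ge\max_i\lambda_i-3\cdot2^{-k}\}$.

Lanes $j$ and $0$ play the same arm outside the trials of $j$. Hence $D_j$ estimates the weighted advantage of $j$ over the leader during those trials. An arm whose appeal fails is tested again after every later phase.

## 4 Square-root delay

### 4.1 Parameter choices

Since $\binom{2k}k4^{-k}\le(k+1)^{-1/2}$, the square-root delay satisfies
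$$p_{\max}=d^{-1/2},\qquad\|p\|_2^2\le(1+\log d)/d.\tag{1}$$
For $\gamma\le1/2$, the choice $d=8\gamma^{-2}\log(1/\gamma)$ therefore gives leakage at most $\gamma$.

For $\epsilon\le1$ and $\delta\le\epsilon/e$, take $d=(20\log(1/\delta)/\epsilon)^2$. Then $1+\log d\le10\log(1/\delta)$, so the feedback is $(\epsilon,\delta)$-private by Lemma 1.

In all cases, $B$ is the least even integer that is at least $C_0\sqrt{(d+n)\log K}$, for a sufficiently large universal constant $C_0$.

### 4.2 High confidence bounds

Averaging triangles over $m$ scales divides the variance by $m$. This is why appeals become more reliable with time.

**Lemma 2** *Let $w$ be the average of $m$ fixed triangles with integer centres and integer half-widths $h,2h,\dots,2^{m-1}h$, all in $[B/2,n]$. For any algorithm, any lane $i$ and any $z\ge1$,*
$$P\big(|\mathrm{err}_i(w)|>zB/2\big)\le2K^{-10mz}.$$

**Proof:** See Appendix B.1. □

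### 4.3 Regret bounds for square-root delay

**Theorem 3** *Under the square-root delay, for all $T\ge1$ and $K,d\ge2$, Algorithm 1 satisfies*
$$E[\mathrm{Reg}_T]\le C\log^{3/2}(K)\big(\sqrt{KT}+K\sqrt d\big).$$
*In particular, for $\epsilon\le1$ and $\delta\le\epsilon/e$ there is $(\epsilon,\delta)$-private feedback under which*
$$E[\mathrm{Reg}_T]\le C\log^{3/2}(K)\Big(\sqrt{KT}+\frac{K\log(1/\delta)}\epsilon\Big).$$

**Proof:** The full proof is in Appendix B.2. We show that lane $0$ has expected regret $O(B\log K)$, however many phases there are. The trials of each arm cost at most a constant multiple of this. □

## 5 General delay

### 5.1 General framework

Let $\hat p(z)=\sum_kp(k)z^k$ and $\log_+=\max\{\log,0\}$. For $y>0$, define
$$J_p(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\log_+\frac{|\hat p(e^{i\omega})|^2}y\,d\omega .$$
The quantity $\Delta^2y+J_p(y)$ is the classical water-filling bound on the rate at which a signal of amplitude $\Delta$ carries information through the filter $p$. We need the following consequence for regret, with no logarithmic loss.

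**Lemma 4** *For all $p$, $K\ge2$, $T\ge1$, $\Delta\in(0,1]$ and $y>0$,*
$$\mathrm{Reg}_T^*(p)\ge c\,\Delta\min\Big\{T,\ \frac K{\Delta^2y+J_p(y)}\Big\}.$$

**Proof:** The full proof is in Appendix C. We raise the mean of one arm and disguise the change by a small, history-dependent shift of all the means. □

### 5.2 Regret bounds for general delay

We can now state the main result.

**Theorem 5** *Let $\gamma\le1/2$ and $T\ge K\gamma^{-3/2}$, and set $\Phi=\sqrt{KT}+K\gamma^{-1}\sqrt{\log(1/\gamma)}$. Then*
$$c\,\Phi\ \le\ \inf_{p:\ \|p\|_2\le\gamma}\mathrm{Reg}^*_T(p)\ \le\ C\log^{3/2}(K)\,\Phi .$$
*The delay attaining the upper bound does not depend on $T$.*

**Proof:** The upper bound is Theorem 3 with $d=8\gamma^{-2}\log(1/\gamma)$.

For the lower bound, $J_p(1)=0$, so Lemma 4 with $y=1$ and $\Delta=\sqrt{K/T}$ gives $c\sqrt{KT}$.

The second term arises because one delay must serve every size of gap. By Fubini and Parseval,
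$$\int_0^\infty yJ_p(y)\,\frac{dy}y=\|p\|_2^2\le\gamma^2 .$$
Put $\Lambda=\frac14\log(1/\gamma)$ and $\sigma=\gamma/\sqrt\Lambda$. Some $y\in[\sigma,\sigma e^\Lambda]$ then satisfies $yJ_p(y)\le\gamma^2/\Lambda=\sigma^2$. Take $\Delta=\sigma/y\in[\gamma^{1/4},1]$, so that $\Delta^2y+J_p(y)\le2\Delta\sigma$. Lemma 4 gives regret at least $c\min\{\Delta T,K/(2\sigma)\}$. Finally, $\Delta T\ge Ke^\Lambda/\gamma\ge K/\sigma$. □

### 5.3 Log-concave delay

A distribution is *log-concave* if its support is an interval and $p(k)^2\ge p(k-1)p(k+1)$ for all $k$.

**Theorem 6** *If $p$ is log-concave and $\|p\|_2\le\gamma$, then $\mathrm{Reg}_T^*(p)\ge c\min\{T,K\gamma^{-4/3}\}$.*

**Proof:** Let $m$ be the number of points at which $p\ge p_{\max}/2$. At distance $k$ from a mode, log-concavity gives $p\le p_{\max}2^{-\lfloor k/m\rfloor}$. Hence $1\le4mp_{\max}$, and $\gamma^2\ge mp_{\max}^2/4\ge p_{\max}/16$.

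Since $p$ is unimodal,
$$|1-e^{i\omega}|\,|\hat p(e^{i\omega})|\le\sum_k|p(k)-p(k-1)|=2p_{\max}.$$
Thus $|\hat p(e^{i\omega})|\le\pi p_{\max}/|\omega|$, and integration gives $J_p(y)\le2p_{\max}/\sqrt y$. Apply Lemma 4 with $\Delta=1$ and $y=p_{\max}^{2/3}$. □

If $\delta\le\epsilon\le1$, then $(\epsilon,\delta)$-privacy implies $\mathrm{TV}(P_0,P_1)\le3\epsilon$. By Lemma 1 the leakage is at most $12\epsilon$, which gives the third row of Table 1.

### 5.4 Comparison with a trusted curator

A curator sees each reward immediately. Privacy is defined as before, except that the observer sees only the arms played, including the current one. The next bound is a standard group privacy argument in the manner of [5], included for completeness.

**Proposition 7** *Let $m=\min\{\epsilon/\delta,\epsilon T/K\}$. Every $(\epsilon,\delta)$-private curator has worst-case expected regret $R\ge\frac K{12\epsilon}\log(m/2)$.*

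**Proof:** Let $z=\epsilon R/K$ and $k=\lfloor8R/K\rfloor$. If $k>T/2$ then $z>m/8$ and the claim holds, so assume $k\le T/2$.

Let arm $1$ have mean $1/2$ and all others mean $0$. Some arm $i\ne1$ is played at most $4R/K$ times in expectation. The event $E$ that it is played at most $k$ times therefore has probability at least $1/2$.

If instead arm $i$ always pays $1$, then $E$ has probability at most $4R/T$. This probability is unchanged if only the first $k$ plays of $i$ pay $1$. Changing these $k$ rewards one at a time gives
$$\tfrac12\le e^{k\epsilon}(4R/T+\delta/\epsilon)\le e^{8z}(4z+1)/m\le e^{12z}/m.\qquad\square$$

For $\delta=1/T$ and $T\ge(K/\epsilon)^{3/2}$, we have $m\ge T^{1/3}$. Together with the usual $\Omega(\sqrt{KT})$ bound for $T\ge K$ [21], this shows that no curator improves on Theorem 3 by more than a factor $O(\log^{3/2}K)$.

## 6 Conclusion

With a constant rate of background arrivals, delayed anonymous feedback is a privacy mechanism, and the shape of the delay determines its cost. For every fixed number of arms, we have found the optimal regret up to a constant factor. At $\delta=1/T$ it has the same order as that of a trusted curator, while all log-concave delays have a polynomially larger privacy cost.

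We have not removed the factor $\log^{3/2}K$. Our lower bounds use the Poisson background, and the algorithm needs a common clock to keep its lanes apart. It would be interesting to know whether the same regret is possible with a delay that does not depend on $K$.

## References

[1] C. Pike-Burke, S. Agrawal, C. Szepesvári, and S. Grünewälder. Bandits with delayed anonymous feedback. arXiv:1709.06853, 2017.

[2] C. Pike-Burke, S. Agrawal, C. Szepesvári, and S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. In *ICML*, 2018.

[3] S. Wang, H. Wang, and L. Huang. Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. In *AAAI*, 2021.

[4] N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. In *COLT*, 2018.

[5] R. Shariff and O. Sheffet. Differentially private contextual linear bandits. In *NeurIPS*, 2018.

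[6] T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on optimal private stopping rule. In *ICML*, 2019.

[7] J. Tenenbaum, H. Kaplan, Y. Mansour, and U. Stemmer. Differentially private multi-armed bandits in the shuffle model. In *NeurIPS*, 2021.

[8] S. R. Chowdhury and X. Zhou. Distributed differential privacy in multi-armed bandits. arXiv:2206.05772, 2022.

[9] A. Piotrowska, J. Hayes, T. Elahi, S. Meiser, and G. Danezis. The Loopix anonymity system. In *USENIX Security*, 2017.

[10] S. Oya, F. Pérez-González, and C. Troncoso. Filter design for delay-based anonymous communications. arXiv:1910.10036.

[11] B. Ghazi, R. Kumar, P. Manurangsi, J. Nelson, and S. Zhou. Differentially private aggregation via imperfect shuffling. arXiv:2308.14733, 2023.

[12] B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh. Private counting from anonymous messages. In *ICML*, 2020.

[13] V. Feldman and M. Shenfeld. Privacy amplification by random allocation. 2025.

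[14] H. Fichtenberger, M. Henzinger, and J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. In *ICML*, 2023.

[15] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48, 2002.

[16] P. Auer and R. Ortner. UCB revisited. *Periodica Mathematica Hungarica*, 61, 2010.

[17] E. Price and D. Woodruff. Lower bounds for adaptive sparse recovery. arXiv:1205.3518, 2012.

[18] C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Communications in Mathematical Physics*, 79, 1981.

[19] O. Heilmann and E. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25, 1972.

[20] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. In *ICML*, 2023.

[21] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002.

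[22] W. Rudin. *Real and Complex Analysis*, third edition, Chapter 17. McGraw-Hill, 1987.

# Appendix

## A Privacy

**Proof of Lemma 1.** Let $s$ be the round holding the secret. It is selected before $X_s$ is seen. So $\tau_s$ and $(N_{s+k})_{k\ge0}$ have their original laws and are independent of the past and of the other delays.

The observer's view is a function of the sequence $Z_k=N_{s+k}+b\mathbf 1\{\tau_s=k\}$ and of independent randomness whose law does not depend on $b$. By data processing, it suffices to let $P_b$ be the law of $Z$. This is also the exact view of the observer who takes $s=1$ and sets all other rewards to zero.

For a Poisson variable $N$ of mean one, $P(N+1=z)=zP(N=z)$. Hence
$$\frac{dP_1}{dP_0}=Y:=\sum_kp(k)Z_k .$$
Under $P_0$, we have $EY=1$, $E(Y-1)^2=\|p\|_2^2$ and $E(Y-1)^4=3\|p\|_2^4+\|p\|_4^4\le4\|p\|_2^4$. The second identity is the $\chi^2$ bound. Hölder's inequality gives
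$$2\,\mathrm{TV}(P_0,P_1)=E|Y-1|\ge\frac{(E(Y-1)^2)^{3/2}}{(E(Y-1)^4)^{1/2}}\ge\frac{\|p\|_2}2.$$

For $|\theta|\le1/p_{\max}$, we have $\log E_0e^{\theta(Y-1)}\le\theta^2\|p\|_2^2$. Let $\Lambda=\log(1/\delta)$ and $z=2\|p\|_2\sqrt\Lambda+2p_{\max}\Lambda\le\epsilon/2$. Taking $|\theta|=\min\{\sqrt\Lambda/\|p\|_2,1/p_{\max}\}$ shows that $P_0(Y>1+z)$ and $P_0(Y<1-z)$ are each at most $\delta$.

The extra arrival raises $Y$ by at most $p_{\max}\le z$. Since $1+2z\le e^\epsilon$ and $1-z\ge e^{-\epsilon}$, we obtain $P_1(Y>e^\epsilon)\le\delta$ and $P_0(Y<e^{-\epsilon})\le\delta$. These imply $(\epsilon,\delta)$-privacy. □

## B Square-Root Delay

### B.1 Confidence Bounds

**Proof of Lemma 2.** We drop the lane index and measure delays in steps. Let $v_t=\sum_{s\ge t}w_sr_{s-t}$ for $t\in\mathbb Z$. Since $r$ is the convolution inverse of $q$, we have $\sum_tq(t-s)v_t=w_s$. Therefore
$$\mathrm{err}(w)=\sum_{s\ge1}\big[R_sv_{s+\tau_s}-\mu_{j_s}w_s+v_s(N_s-1)\big].$$
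This is a finite sum of martingale differences for the filtration that reveals each reward, delay and background count in the round where it is generated.

Suppose $|\theta|\,\|v\|_\infty\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$, the conditional log moment generating function of term $s$ is at most $\theta^2(\sum_tq(t-s)v_t^2+v_s^2)$. Hence
$$Ee^{\theta\,\mathrm{err}(w)}\le\exp(2\theta^2\|v\|_2^2).\tag{2}$$

The Fourier transforms satisfy $|\hat v(\omega)|^2\le(1+d|\omega|)|\hat w(\omega)|^2$ on $[-\pi,\pi]$. The transform of a triangle of half-width $h'$ has the modulus of a Fejér kernel, which is at most $\min\{h',\pi^2/(h'\omega^2)\}$. Summing over the dyadic widths, with $H=2^{m-1}h$,
$$|\hat w(\omega)|\le\frac Cm\min\Big\{H,\frac1{|\omega|},\frac1{h\omega^2}\Big\}.$$
Parseval's identity now gives
$$\|v\|_2^2\le C(H+dm)/m^2\le C(n+d)/m .$$
Integrating $|\hat v|$ one triangle at a time gives
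$$\|v\|_\infty\le\frac Cm\sum_{b=0}^{m-1}\Big(1+\sqrt{\frac d{2^bh}}\Big)\le C\Big(1+\frac1m\sqrt{\frac dB}\Big).$$

Take $|\theta|=40m\log(K)/B$. Since $m\le2^{m-1}\le2n/B$, we have $m\log(K)/B\le2/C_0^2$. Also $\sqrt{d\log K}/B\le1/C_0$. It follows that
$$|\theta|\,\|v\|_\infty\le C/C_0^2,\qquad 2\theta^2\|v\|_2^2\le Cm\log(K)/C_0^2 .$$
For large $C_0$, these are at most $1$ and $10m\log K$ respectively. Markov's inequality and (2) then bound each tail by $\exp(10m\log K-20mz\log K)\le K^{-10mz}$. □

### B.2 Regret Bounds

**Proof of Theorem 3.** Below, $k$ ranges over the phases completed within $n$ steps. Define
$$U_{a,k}=\frac2B\max_{i,\ a\le f\le k}|\mathrm{err}_i(w_{a,f,k})|,\qquad V_{a,f}=\frac2B\max_i|\mathrm{err}_i(\bar w_{a,f})| .$$
The weights are deterministic, so these variables are defined whichever trials take place. For $z\ge1$, Lemma 2 and a union bound give
$$P(U_{a,k}>z)\le K^{-1}e^{-3(k-a+1)z},\qquad P(V_{a,f}>z)\le K^{-1}e^{-3z}.\tag{3}$$

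Suppose that at the end of phase $k$, the latest trial of arm $j$ has phase $f$ and level $a$. Let $\mathcal T_j$ be the set of steps in all its trials so far, and let $\ell(s)$ be the leader at step $s$. Then
$$\Big|D_j-\sum_{s\in\mathcal T_j}w_{a,f,k}(s)(\Delta_{\ell(s)}-\Delta_j)\Big|\le BU_{a,k},\qquad\Big|\frac{2S_j(\bar w_{a,f})}{t_a}-\mu_j\Big|\le2^{-a}V_{a,f}.\tag{4}$$
Call $k-a$ the *lag* of $j$ in phase $k$. It starts at zero. A failed appeal raises it by one, and a successful appeal lowers it by one unless it is already zero.

*Step 1: good arms have small lag.* For $m\ge1$, let $G_k(m)$ be the event that both of the following hold:

(i) every arm with $\Delta_j\le2^{-k}$ has lag less than $m$ in phase $k$;

(ii) $V_{a,f}\le\max\{m,k-a+1\}$ for all $a\le f\le k$.

Suppose arm $j$ violates (i). Let $k'=k-1-i$ be the last phase before $k$ at whose end its appeal failed, and let $a$ be its level at that time. Its lag in phase $k$ is $k'-a+1-i$, so $k'-a+1\ge m+i$.

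At that appeal, the sum in (4) was at least $-\Delta_jt_k\ge-B$, while $D_j<-2B$. Hence $U_{a,k'}>1$. By (3), condition (i) fails with probability at most $K^{-1}\sum_{i\ge0}\sum_{b\ge m+i}e^{-3b}$.

Condition (ii) fails with probability at most $K^{-1}\sum_{b\ge1}b\,e^{-3\max\{m,b\}}$. Since $e^3>16$,
$$P(G_k(m)^c)\le CK^{-1}16^{-m}.\tag{5}$$

*Step 2: the set $\mathcal S_k$.* On $G_k(m)$, (4) shows that an arm with lag $l$ satisfies
$$\lambda_j\le\mu_j+(m-1-l)_+2^{l-k}\le\mu_j+(m-1)2^{m-1-k}.$$
On the same event, an arm with $\Delta_j\le2^{-k}$ satisfies $\lambda_j\ge\mu_j-m2^{m-k}$. Applying this to an optimal arm, every member of $\mathcal S_k$ has gap at most
$$\big(m2^m+(m-1)2^{m-1}+3\big)2^{-k}\le2\cdot4^m2^{-k}.\tag{6}$$
For $m=1$, the same inequalities give
$$\{j:\Delta_j\le2^{-k}\}\subseteq\mathcal S_k\subseteq\{j:\Delta_j\le2^{3-k}\}.\tag{7}$$

*Step 3: the leader.* Let $\mathcal R_0$ be the regret of lane $0$. Then $\mathcal R_0\le2B+2B\sum_k2^k\Delta_{\ell_{k+1}}$.

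Write $\nu(x)=|\{j:\Delta_j\le x\}|$. By (7), the uniform choice of leader, and $1-x\le\log(1/x)$,
$$E\big[2^k\Delta_{\ell_{k+1}}\mathbf 1_{G_k(1)}\big]\le\sum_{j:\Delta_j\le2^{-k}}\frac{2^k\Delta_j}{\nu(\Delta_j)}+8\log\frac{\nu(2^{3-k})}{\nu(2^{-k})}.$$
Summed over $k$, the first term is at most $2\sum_j1/\nu(\Delta_j)\le2(1+\log K)$. The second telescopes to at most $24\log K$.

By (5) and (6), using the largest $m$ with $2\cdot4^m<2^k\Delta_j$ when $2^k\Delta_j>8$,
$$P\big(\ell_{k+1}=j,\ G_k(1)^c\big)\le CK^{-1}\min\{1,(2^k\Delta_j)^{-2}\}.$$
Multiplying by $2^k\Delta_j$ and summing over $k$ and the suboptimal arms gives at most $C$. Hence $E\mathcal R_0\le CB\log K$.

*Step 4: the trials.* If arm $j$ has only its initial trial, its trials cost at most $B$. Otherwise, consider its last successful appeal, made at the end of some phase $k$ with latest level $a$. Levels strictly increase, so all its trials together have length at most $2t_{a+2}=8t_a$.

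The weights $w_{a,f,k}$ lie in $[0,1]$ and sum to at least $t_a/2$ over the trial at level $a$. By (4), success of the appeal implies
$$\Delta_jt_a/2\le\mathcal R_0+2B+BU_{a,k}.$$
So either $\Delta_jt_a\le4\mathcal R_0+8B$, or $U_{a,k}>2^a\Delta_j/4>2$. Summing over the possible values of $a$ and $k$, and using (3),
$$E[\Delta_jt_a]\le4E\mathcal R_0+8B+B\sum_{a':\,2^{a'}\Delta_j>8}2^{a'}\Delta_j\sum_{b\ge1}e^{-3b2^{a'}\Delta_j/4}\le4E\mathcal R_0+CB .$$

The total regret is at most $(K+1)\mathcal R_0$ plus the cost of all trials. Its expectation is therefore at most $CKB\log K$. Substituting $B$ and $n\le T/K+1$ proves the first claim. The second follows from Section 4.1. □

## C General Delay

In this appendix, $n$ is a number of rounds. Let $P$ be the lower triangular $n\times n$ matrix with $P_{ts}=p(t-s)$. Its row and column sums are at most one.

### C.1 A Determinant Bound

**Lemma 8** *Let $\Delta\in(0,1]$, $y>0$ and $\mathcal C=\Delta^2y+J_p(y)$. Then $\Delta^2\|p\|_2^2\le2\mathcal C$. Moreover, every real $n\times K$ matrix $W$ with $\|W\|_F^2\le n$ satisfies*
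$$\log\det(I+\Delta^2W^\top P^\top PW)\le n\mathcal C.$$

**Proof:** For $x\in[0,1]$,
$$\Delta^2x/2\le\log(1+\Delta^2x)\le\Delta^2y+\log_+(x/y).$$
Setting $x=|\hat p|^2$ and integrating over the circle gives the first claim.

Let $g$ be the outer function with $|g|^2=\max\{1,|\hat p|^2/y\}$ almost everywhere on the unit circle [22]. It is bounded and analytic in the disc, where $|1/g|\le1$ and $|\hat p/g|^2\le y$. It also satisfies $\log|g(0)|^2=J_p(y)$.

For bounded analytic $f$, let $\mathsf T(f)$ be the $n\times n$ lower triangular Toeplitz matrix of its Taylor coefficients. The map $\mathsf T$ is multiplicative, $\|\mathsf T(f)\|\le\sup|f|$, and $\det\mathsf T(f)=f(0)^n$. With $Y=\Delta\mathsf T(\hat p/g)W$,
$$I+\Delta^2PWW^\top P^\top=\mathsf T(g)\big[\mathsf T(1/g)\mathsf T(1/g)^*+YY^*\big]\mathsf T(g)^*.$$
The log determinant is thus at most $nJ_p(y)+\log\det(I+YY^*)$. The last term is at most $\|Y\|_F^2\le n\Delta^2y$. Sylvester's determinant identity completes the proof. □

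### C.2 Curvature of the Likelihood

Each play produces at most one arrival, so the observations are dependent. The next lemma controls this dependence.

Fix counts $X_1,\dots,X_n$. Let $L(x)$ be their probability when the rewards are independent with $R_s\sim\mathrm{Bernoulli}(x_s)$. Define
$$\eta_s(x)=\partial_s\log L(x),\qquad a_s=\sum_tX_tP_{ts},\qquad b_s=\sum_tX_tP_{ts}^2,\qquad\zeta_s=b_s+(a_s-3)_+,$$
$$\mathcal E(x,u)=\sum_tX_t(Pu)_t^2+\sum_su_s^2\big(\eta_s(x)^2+\zeta_s\big).$$

**Lemma 9** *There is a universal constant $C_1$ such that, whenever $x\pm u\in[1/4,1/2]^n$,*
$$L(x+u)L(x-u)\ge L(x)^2e^{-C_1\mathcal E(x,u)}.$$

**Proof:** *Step 1: matchings.* Label the individual arrivals by $k$, with arrival times $t(k)$. Put $p_{sk}=P_{t(k),s}$ and $f_s=1-x_s\sum_tP_{ts}\in[1/2,1]$. Summing over the possible origins of the arrivals gives
$$L(x)=\frac{e^{-n}}{\prod_tX_t!}\sum_M\ \prod_{(s,k)\in M}x_sp_{sk}\prod_{s\text{ unmatched}}f_s .$$
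Here $M$ ranges over partial matchings between rounds and arrivals. Unmatched arrivals belong to the background.

Draw $M$ with probability proportional to its term, and let $\phi_s$ indicate that round $s$ is unmatched. Differentiation gives $E\phi_s/f_s=1-x_s\eta_s$. This lies in $[0,2]$, so $|\eta_s|\le4$. Let $H=-\nabla^2\log L(x)$. Since $L$ is affine in each coordinate,
$$H_{ss}=\eta_s^2,\qquad H_{ss'}=-\frac{\mathrm{Cov}(\phi_s,\phi_{s'})}{x_sf_sx_{s'}f_{s'}}\quad(s\ne s').$$

*Step 2: two copies.* Let $M'$ be an independent copy of $M$, with indicators $\phi'_s$. The symmetric difference of $M$ and $M'$ consists of alternating paths and cycles. Exchanging the two matchings on any one component preserves the probability of the pair.

Write $s\to s'$ if the rounds $s$ and $s'$ are the ends of one path and its edge at $s$ belongs to $M$. Such a path has even length, so its edge at $s'$ belongs to $M'$. By the exchange symmetry, ends of different paths contribute nothing to the covariance. Hence, for $s\neq s'$,
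$$\mathrm{Cov}(\phi_s,\phi_{s'})=\tfrac12E(\phi_s-\phi'_s)(\phi_{s'}-\phi'_{s'})=-\Pr(s\to s').$$
We have $\sum_{s'}\Pr(s\to s')\le\Pr(\phi_s=0,\phi'_s=1)\le1/4$. So the covariance matrix of $\phi$ has absolute row sums, and hence operator norm, at most $1/2$.

Let $\mathcal P$ be the set of pairs of arrivals $(k,k')$ that lie in the same component of the symmetric difference, with $k$ unmatched in $M$ and $k'$ unmatched in $M'$. We allow $k=k'$ when this arrival is unmatched in both. Otherwise $k$ and $k'$ are the two ends of a path. Each arrival therefore occurs at most once in each coordinate.

Delete the two end edges of a path $s\to s'$. This leaves two matchings in both of which $s$ and $s'$ are unmatched, together with a pair $(k,k')\in\mathcal P$. Adding $(s,k)$ to $M$ and $(s',k')$ to $M'$ inverts the operation, and multiplies the probability by $(x_sp_{sk}/f_s)(x_{s'}p_{s'k'}/f_{s'})$. With $\psi_s=\phi_s\phi'_s/f_s^2\in[0,4]$, we obtain
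$$H_{ss'}=E\sum_{(k,k')\in\mathcal P}p_{sk}\psi_s\,p_{s'k'}\psi_{s'}\qquad(s\ne s').\tag{8}$$

*Step 3: a bound on $H$.* Put $Y_k(u)=\sum_sp_{sk}\psi_su_s$. In (8), add and subtract the terms $s=s'$, and apply $2|\alpha\beta|\le\alpha^2+\beta^2$. For all vectors $u,v$, this gives $2|v^\top Hu|\le Q(u)+Q(v)$, where
$$Q(u)=\sum_su_s^2(\eta_s^2+16b_s)+\sum_kEY_k(u)^2 .$$
Conditioning on $M'$ and using the covariance bound twice gives
$$\mathrm{Var}\,Y_k(u)\le16\sum_sp_{sk}^2u_s^2.$$
Also $E\psi_s=(1-x_s\eta_s)^2$ differs from $1$ by at most $\frac32|\eta_s|$. Since $\sum_sp_{sk}\le1$, Cauchy–Schwarz gives
$$(EY_k(u))^2\le2(Pu)_{t(k)}^2+5\sum_sp_{sk}u_s^2\eta_s^2 .$$
Sum over $k$, and use $a_s\eta_s^2\le3\eta_s^2+16(a_s-3)_+$. This shows that $Q(u)\le C\mathcal E(x,u)$. So, at every point of $[1/4,1/2]^n$,
$$|v^\top Hu|\le C\big(\mathcal E(x,u)+\mathcal E(x,v)\big).\tag{9}$$

*Step 4: integration.* Let $F(\xi)=\mathcal E(x+\xi u,u)$ for $|\xi|\le1$. Then $F'(\xi)=-2v^\top Hu$ with $v_s=u_s^2\eta_s$, where $H$ and $\eta$ are evaluated at $x+\xi u$.

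Since $|u_s|\le1/8$, we have $v_s^2\le u_s^2\min\{1,\eta_s^2\}$. Therefore
$$\sum_tX_t(Pv)_t^2\le\sum_sa_sv_s^2\le\sum_su_s^2(3\eta_s^2+\zeta_s),$$
and $\mathcal E(x+\xi u,v)\le4F(\xi)$. By (9), $|F'|\le CF$. Gronwall's inequality gives $F(\xi)\le e^CF(0)$.

A second use of (9) yields $\frac{d^2}{d\xi^2}\log L(x+\xi u)\ge-C_1F(0)$. Integrating against $1-|\xi|$ over $[-1,1]$ proves the lemma. □

### C.3 The Lower Bound

**Proof of Lemma 4.** Replacing $\Delta$ by $\Delta/32$ affects only the constant, so assume $\Delta\le1/32$. Let $\mathcal C=\Delta^2y+J_p(y)$ and $n=\min\{T,\lfloor c_0K/\mathcal C\rfloor\}$, for a small universal constant $c_0$. If $n=0$, the claim follows because the first round has worst-case expected regret at least $1/2$.

We will bound the regret under a fixed prior, so we may take the algorithm to be deterministic. The counts $X=(X_1,\dots,X_n)$ then determine the $n\times K$ matrix $W_{sj}=\mathbf 1\{j_s=j\}$. Under means $\mu$, the probability of $X$ is $L(W\mu)$. Indeed, the algorithm observes $X$ exactly when the fixed sequence of plays given by $W$ produces $X$.

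*Step 1: moments.* For $\mu\in[1/4,1/2]^K$ and $x=W\mu$, we claim that
$$E[X_t\mid X_1,\dots,X_{t-1}]\le2,\qquad E[\eta_s(x)^2+\zeta_s]\le5\|p\|_2^2.\tag{10}$$

For the first bound, condition also on the origins of all arrivals before round $t$. A round $s\le t$ that has not yet produced an arrival does so at time $t$ with probability
$$\frac{x_sp(t-s)}{1-x_s\Pr(\tau<t-s)}\le p(t-s).$$
Summing over $s$ and adding the background gives the bound.

For the second, let $L_b$ be $L(x)$ with $x_s$ replaced by $b\in\{0,1\}$. As a function of $X$, this is the law of the counts when $R_s$ is forced to equal $b$. We have $\eta_s=(L_1-L_0)/L$ and $L\ge L_0/2$. By Lemma 1,
$$E\eta_s^2\le2\chi^2(L_1\|L_0)\le2\|p\|_2^2.$$
Next, $Eb_s\le2\|p\|_2^2$ by the first bound. Finally,
$$a_s\le\bar a_s:=\sum_{t\le n}p(t-s)N_t+\sum_{s'\le n}p(s'+\tau_{s'}-s).$$
This is a sum of independent variables, with mean at most $2$ and variance at most $2\|p\|_2^2$. As $(z-1)_+\le z^2/4$, we get $E(a_s-3)_+\le\|p\|_2^2/2$. This proves (10).

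*Step 2: the measured directions.* Let $\alpha_t^\top$ be row $t$ of $\Delta PW$. It is determined by $X_1,\dots,X_{t-1}$. Define
$$\Gamma=\sum_tX_t\alpha_t\alpha_t^\top,\qquad A=\Gamma(I+\Gamma)^{-1},$$
so that $0\preceq A\preceq I$.

Let $\Sigma_t=I+\sum_{s\le t}\alpha_s\alpha_s^\top$ and $\tilde\Sigma_t=I+\sum_{s\le t}(1+X_s)\alpha_s\alpha_s^\top\succeq\Sigma_t$. The matrix determinant lemma and Bernoulli's inequality give
$$\mathrm{tr}A\le\log\det(I+\Gamma)\le\log\det\tilde\Sigma_n\le\sum_t(1+X_t)\log\big(1+\alpha_t^\top\Sigma_{t-1}^{-1}\alpha_t\big).$$
Each logarithm in the sum is determined before $X_t$ is seen, and together they add up to $\log\det\Sigma_n$. By (10) and Lemma 8,
$$E\,\mathrm{tr}A\le3n\mathcal C.\tag{11}$$

*Step 3: planting a good arm.* Let $\vartheta\in(-1,1)^K$ have density $\rho(\vartheta)\propto\prod_j(1-\vartheta_j^2)^4$, and put $\mu(\vartheta)_j=3/8+\Delta\vartheta_j$. Write $Q_0(\vartheta,X)=\rho(\vartheta)L(W\mu(\vartheta))$ for the joint density, and $E_0$ for expectation under it.

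Let $P^i_\pm$ be the law of $X$ when the means are instead $\mu(\vartheta\pm3e_i)$, where $e_i$ is the $i$th basis vector. All these means lie in $[1/4,1/2]$. Under $P^i_+$, arm $i$ beats every other arm by at least $\Delta$.

For $\vartheta\in\mathbb R^K$, define
$$Q^i_\pm(\vartheta,X)=\rho(\vartheta\mp3Ae_i)\,L\big(W\mu(\vartheta)\pm u^i\big),\qquad u^i=3\Delta W(I-A)e_i,$$
with value zero when the first factor vanishes. For fixed $X$, the matrix $A$ is constant. The substitution $\vartheta'=\vartheta\mp3Ae_i$ therefore shows that $\int Q^i_\pm\,d\vartheta=P^i_\pm(X)$.

Put $\kappa_j=(1-|\vartheta_j|)^{-2}$, and note that $E_0\kappa_j^2\le C$. Define
$$Z_i=72\sum_jA_{ji}^2\kappa_j+C_1\mathcal E(W\mu(\vartheta),u^i).$$
If $Z_i<1$, both points $\vartheta\pm h$, with $h=3Ae_i$, lie in $(-1,1)^K$. In that case
$$\frac{\rho(\vartheta+h)\rho(\vartheta-h)}{\rho(\vartheta)^2}=\prod_j\Big(1-\frac{h_j^2}{(1-\vartheta_j)^2}\Big)^4\Big(1-\frac{h_j^2}{(1+\vartheta_j)^2}\Big)^4\ge1-8\sum_jh_j^2\kappa_j .$$
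Lemma 9 then gives $Q^i_+Q^i_-\ge(1-Z_i)Q_0^2$. Consequently $\sqrt{Q^i_+Q^i_-}\ge(1-Z_i)Q_0$, which also holds trivially when $Z_i\ge1$.

Let $\hat\jmath$ be the arm played most often in the first $n$ rounds, with ties broken by index. Integrate over the event $\{\hat\jmath\ne i\}$ and apply Cauchy–Schwarz. Since $Q^i_-$ has total mass one,
$$\sqrt{P^i_+(\hat\jmath\ne i)}\ge Q_0(\hat\jmath\ne i)-E_0Z_i.\tag{12}$$

*Step 4: averaging over arms.* We have
$$\sum_i\sum_tX_t(Pu^i)_t^2=9\,\mathrm{tr}\big(\Gamma(I+\Gamma)^{-2}\big)\le9\,\mathrm{tr}A,\qquad\sum_i(u^i_s)^2\le9\Delta^2 .$$
By (10), (11) and Lemma 8,
$$\sum_iE_0\,\mathcal E(W\mu(\vartheta),u^i)\le27n\mathcal C+45n\Delta^2\|p\|_2^2\le117n\mathcal C .$$
Also $\sum_iA_{ji}^2\le A_{jj}\le1$. Cauchy–Schwarz and (11) give
$$E_0\sum_{i,j}A_{ji}^2\kappa_j\le\sqrt{E_0\mathrm{tr}A}\,\sqrt{\textstyle\sum_jE_0\kappa_j^2}\le C\sqrt{Kn\mathcal C}.$$
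Hence $K^{-1}\sum_iE_0Z_i\le C(c_0+\sqrt{c_0})$, which is at most $1/10$ for small $c_0$.

The average over $i$ of $Q_0(\hat\jmath\ne i)$ is $1-1/K\ge1/2$. By (12) and Jensen's inequality,
$$\frac1K\sum_iP^i_+(\hat\jmath\ne i)\ge(2/5)^2>1/8 .$$
When $\hat\jmath\ne i$, at least $n/2$ plays go to arms other than $i$. The expected regret under this mixture of instances is therefore at least $\Delta n/16$, which proves the lemma. □
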